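\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\VP}{\mathsf{VP}}
\newcommand{\VNP}{\mathsf{VNP}}

\title{Limits of Weight-Independent Embeddings for Deep Smooth Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output set of a ReLU network with $k$ inputs, depth $d$ and width $n$ embeds into $O(kd\log n)$ dimensions with constant distortion, whatever the weights. Gajjar and Musco proved weight-independent bounds for one layer of a smooth nonlinearity, and asked for an extension to deep networks.

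We show that the ReLU bound is false for the Sigmoid, Tanh, SoftPlus, Gaussian, ELU, SiLU and GELU. From depth six on it fails by an unbounded factor, even with one input, an embedding tailored to the network, and additive error of order $\sqrt n$. We also show that any replacement of the form $\mathrm{poly}(k,d)\cdot n^{o(1)}$ would imply $\VP\neq\VNP$. In contrast, piecewise rational nonlinearities such as the SoftSign need only $O(k\log n)$ dimensions at every fixed depth.

Both negative results come from one reduction, which turns a cheaply computed polynomial whose Newton polygon has many vertices into a network that is hard to embed. For the first, we apply it to the recent counterexamples to the $\tau$-conjecture for Newton polygons. We give consequences for compressed sensing with generative models.
\end{abstract}

\section{Introduction}
A $k$-dimensional subspace of $\R^n$ can be compressed to $O(k)$ coordinates, however large or badly conditioned the matrix that describes it. Much of randomized linear algebra rests on this fact \cite{woodruff}. We ask how far it extends to sets described by neural networks.

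\subsection{Low-Distortion Embeddings}
We use the pairwise form of the guarantee studied by Gajjar and Musco \cite[Theorem 4]{gm}, which is the form needed for signal recovery.

\begin{definition}[Low-Distortion Embedding]
A linear map $\Pi:\R^n\to\R^m$ is an \emph{$(\epsilon_1,\epsilon_2)$-embedding} for $S\subseteq\R^n$ if every $y,y'\in S$ satisfy
\[
(1-\epsilon_1)\norm{y-y'}-\epsilon_2\le\norm{\Pi(y-y')}\le(1+\epsilon_1)\norm{y-y'}+\epsilon_2 .
\]
We speak of \emph{relative error} when $\epsilon_2=0$.
\end{definition}

\subsection{Embeddings for Deep Networks}
An \emph{$f$-network} with $k$ inputs, depth $d$ and width $n\ge2$ is a map $G:\R^k\to\R^n$ of the form
\[
G(z)=f(W_d\,f(\cdots f(W_1z+b_1)\cdots)+b_d),
\]
where $f$ acts entrywise and each layer has at most $n$ neurons. We do not count the input as a layer, so the two layer networks of \cite{gm} have depth one. Let $m_f(k,d,n)$ be the least $m$ such that the output set $G(\R^k)$ of every such network has a $(\frac12,0)$-embedding into $\R^m$. The embedding may depend on the network.

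For the ReLU, counting linear regions gives $m_f(k,d,n)=O(kd\log n)$ \cite{bora}; see also \cite[Proposition 2.9]{spy}. For smooth $f$, the general bound of \cite{bora} has additive error and grows with the Lipschitz constant and the input radius. Gajjar and Musco removed both parameters at depth one, where many smooth nonlinearities behave like the ReLU. Their main open problem, raised again in \cite{spy}, is to handle smooth hidden layers. Their method loses accuracy from layer to layer. The question is whether this loss comes from the method or from the networks.

\subsection{Our Contributions}
We show that some loss is unavoidable. The cause is the following property, which Section \ref{sec:examples} verifies for all seven nonlinearities named in the abstract.

\begin{definition}[Exponential Tail]\label{def:tail}
A continuous $f:\R\to\R$ has an \emph{exponential tail} if there are reals $\alpha_j,\beta_j,\gamma_j,\delta_j$ with $\alpha_jf(\beta_jx+\gamma_j)+\delta_j\to e^x$ as $j\to\infty$, uniformly on compact sets.
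\end{definition}

Such an $f$ is not constant. Throughout, we fix $u_0,u_1\in\R$ with $\kappa:=|f(u_1)-f(u_0)|>0$.

\begin{theorem}[Failure of the ReLU Bound]\label{thm:main}
Let $f$ have an exponential tail. For every $H>0$ there are infinitely many $n$ with the following property. For all $1\le k\le n^{1/8}$ and $6\le d\le n^{1/8}$, there is an $f$-network with $k$ inputs, depth $d$ and width $n$ such that every $(\frac12,\frac{\kappa\sqrt n}{40})$-embedding of its output set has dimension
\[
m\ge H\cdot kd\ln n .
\]
In particular, $m_f(1,6,n)$ is not $O(\log n)$.
\end{theorem}

The proof uses, as a black box, the disproof of the $\tau$-conjecture for Newton polygons in the recent preprint \cite{disproof}; see Fact \ref{fact:tau}. After Theorem \ref{thm:main} one might aim for a weaker upper bound, such as $\mathrm{poly}(k,d,\log n)$. The next theorem, which does not use \cite{disproof}, shows that this would prove Valiant's conjecture that the permanent has no polynomial-size arithmetic circuits.

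\begin{theorem}[Barrier to Weaker Bounds]\label{thm:barrier}
Let $f$ have an exponential tail. If $\VP=\VNP$ over $\C$, then for some $c>0$ and all large $n$:
\begin{enumerate}
\item $m_f(k,d,n)\ge c\,kd\,(\ln n/\ln\ln n)^2$ for all $1\le k\le n^{1/8}$ and $6\le d\le n^{1/8}$.
\item $m_f(1,\lceil\ln^2n\rceil,n)\ge n^c$.
\end{enumerate}
Hence each of the bounds $m_f(1,6,n)=O(\log^{1.99}n)$ and $m_f(k,d,n)\le\mathrm{poly}(k,d)\cdot n^{o(1)}$ implies $\VP\ne\VNP$.
\end{theorem}

Curvature alone does not have these effects. Call $f$ \emph{piecewise rational} if $\R$ splits into finitely many intervals, on each of which $f$ is a ratio of polynomials with nonvanishing denominator.

\begin{theorem}[Piecewise Rational Embedding]\label{thm:rational}
Let $f$ be piecewise rational, let $G$ be any $f$-network with $k$ inputs, depth $d$ and width $n$, and let $\epsilon,\delta\in(0,1)$. If $\Pi\in\R^{m\times n}$ has independent $\mathcal N(0,\frac1m)$ entries, then
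$m=O\big(\frac{kd^2\log(n/\epsilon)+\log(1/\delta)}{\epsilon^2}\big)$
rows suffice for $\Pi$ to be an $(\epsilon,0)$-embedding for $G(\R^k)$ with probability at least $1-\delta$. The constant depends only on $f$.
\end{theorem}

So the SoftSign and Tanh, which fall under the same theorems at depth one, separate at depth six. Table \ref{tab} compares the results.

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c|c|c}
\textbf{Nonlinearity} & \textbf{Depth} & \textbf{Embedding Dim.} & \textbf{Error} & \textbf{Reference}\\\hline
Piecewise linear & any & $O(kd\log n)$ & relative & \cite{bora}\\
$f''$ bounded, linear asymptotes & $1$ & $O(k\log(n/\epsilon_2))$ & additive & \cite{gm}\\\hline
Piecewise rational & any & $O(kd^2\log n)$ & relative & Thm.~\ref{thm:rational}\\
Exponential tail & $\ge6$ & not $O(kd\log n)$ & even additive & Thm.~\ref{thm:main}\\
Exponential tail & $\ln^2n$ & $n^{\Omega(1)}$ if $\VP=\VNP$ & relative & Thm.~\ref{thm:barrier}
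\end{tabular}
\caption{Bounds for worst-case weights and unbounded inputs, with constant $\epsilon_1$.}\label{tab}
\end{table}

\subsection{Applications}
Recovery guarantees for generative priors \cite{bora,gm} rest on a restricted eigenvalue condition for the measurement matrix. Section \ref{sec:app} shows that $O(kd\log n)$ measurements cannot always provide it. It also shows that large weights are not the whole explanation: for relative error, the ReLU bound fails at depth four with arbitrarily small weight matrices.

\subsection{Related Work}
Liu and Scarlett \cite{ls} and Kamath, Karmalkar and Price \cite{kkp} proved lower bounds that nearly match the upper bounds of \cite{bora}. We know of no earlier embedding lower bound beyond order $kd\log n$ for a standard nonlinearity. Scott, Plan and Y{\i}lmaz \cite{spy} obtain relative error for unsaturated signals when a Sigmoid follows piecewise linear layers. Zhang and Kileel \cite{zk} give covering and sketching bounds for semialgebraic sets. Theorem \ref{thm:rational} is in the same spirit and uses the sign-counting method of \cite{gj,bmm}. We include it for contrast.

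Sontag \cite{sontag} showed that a nonlinearity with hidden oscillations can give a tiny network infinite VC dimension. Our examples have no such oscillations. For Pfaffian nonlinearities like the Sigmoid, weight-independent bounds on VC dimension and tube volumes are known \cite{km,ll}. For general deep networks the underlying counts are exponential in the squared number of neurons, so they give no compression.

Koiran's real $\tau$-conjecture \cite{koiran} and its version for Newton polygons \cite{kptt} were proposed as routes to $\VP\ne\VNP$. The polynomial and the depth reduction in Theorem \ref{thm:barrier} follow \cite{kptt}. Hrube\v{s} \cite{hrubes} rotated a variable in the complex plane to turn vertices of a Newton polygon into real roots. We build on that idea, using many independent rotations to give each vertex its own codeword. Computing products through truncated logarithms and interpolation is a standard device in arithmetic complexity \cite{sw,saxena}. Iterating an oscillating map is standard in depth separations \cite{telgarsky}.

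\section{Embeddings under Piecewise Rational Nonlinearities}
We start with the upper bound. It uses the fact that $s\ge1$ real polynomials of degree at most $D\ge1$ in $\ell$ variables realize at most $(CsD)^\ell$ sign vectors in $\{-,0,+\}^s$, for an absolute constant $C$ \cite{warren,pr}.

\begin{proof}[Proof of Theorem \ref{thm:rational}]
Let $p\ge1$ bound the degrees of the numerators and denominators of $f$. We partition $\R^k$ layer by layer. On each region, the outputs of layer $i$ will be ratios of polynomials of degree at most $(np)^i$, with a common nonvanishing denominator. This is trivial for $i=0$.

Given such a region, write the arguments of $f$ in layer $i+1$ as $A_j/B$. The pieces of $f$ that they fall in are determined by the signs of $(A_j-\tau B)B$, with $\tau$ ranging over the breakpoints of $f$. These signs split the region into $n^{O(kd)}$ parts. On each part, $f(A_j/B)$ is a ratio of polynomials of degree at most $p(np)^i$. Passing to a common denominator multiplies this degree by at most $n$. After $d$ layers there are $n^{O(kd^2)}$ regions.

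For $z,z'$ in a fixed pair of regions, $G(z)-G(z')$ is a nonzero scalar times a vector $v(z,z')$ of polynomials of degree at most $2(np)^d$. Put $L=\lceil 8n/\epsilon\rceil$. Group the nonzero values of $v$ by the signs of
\[
v_i^2-v_j^2\quad\text{and}\quad v_j(Lv_i-lv_j),\qquad i,j\le n,\quad l\in\{-L,\dots,L\}.
\]
These signs determine the first index $j$ that maximizes $|v_j|$, and they determine each $v_i/v_j$ to within $1/L$. So the vectors $\bar v=v/v_j$ in one group have norm at least $1$ and lie within $\epsilon/(8\sqrt n)$ of each other. Choose one, $v^*$, from each group. Over all pairs of regions there are $(n/\epsilon)^{O(kd^2)}$ groups.

By the Johnson--Lindenstrauss lemma \cite{jl}, with probability $1-\delta$ the map $\Pi$ preserves the norm of every $v^*$ and every standard basis vector up to a factor $1\pm\epsilon/4$. Then $\norm{\Pi}\le2\sqrt n$, and
\[
\big|\norm{\Pi\bar v}-\norm{\bar v}\big|\le\tfrac{\epsilon}{4}\norm{v^*}+(2\sqrt n+1)\tfrac{\epsilon}{8\sqrt n}\le\epsilon\norm{\bar v}.
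\]
Rescaling $\bar v$ gives the theorem.
\end{proof}

\section{From Newton Polygons to Hard Networks}
The proof above works because degrees stay polynomial at fixed depth. An exponential tail removes this limit, since one neuron then computes $e^{a\lambda}=(e^\lambda)^a$ for any $a$. We now turn these high powers into many well-separated outputs.

A \emph{$\Delta$-packing} is a finite set whose pairwise distances lie in $[\Delta,20\Delta]$, where $\Delta>0$.

\begin{lemma}\label{lem:volume}
Every $(\frac12,\frac\Delta4)$-embedding of a $\Delta$-packing $\cP$ has dimension $m\ge\frac16\ln|\cP|$.
\end{lemma}
\begin{proof}
The images have pairwise distances in $[\Delta/4,121\Delta/4]$. The open balls of radius $\Delta/8$ around them are disjoint and lie in a ball of radius $243\Delta/8$. Comparing volumes gives $|\cP|\le243^m\le e^{6m}$.
\end{proof}

Consider the maps $A_D\circ\exp\circ A_{D-1}\circ\cdots\circ\exp\circ A_0$, where the $A_i$ are real affine maps and each $\exp$ acts entrywise on at most $w$ real coordinates. Let $\cE(D,w)$ be the set of their limits under uniform convergence on compact sets. We identify $\C$ with $\R^2$. A polynomial $F\in\C[X,Y]$ is \emph{$(D,w)$-computable} if the map $\lambda\mapsto F(xe^{T\lambda},y)$ on $\R$ lies in $\cE(D,w)$ for all $x,y\in\C$ and $T\in\R$. The \emph{Newton polygon} of $F$ is the convex hull of the pairs $(a,b)$ for which $X^aY^b$ has a nonzero coefficient.

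\begin{theorem}[Reduction]\label{thm:reduction}
Let $f$ have an exponential tail. Let $F$ be $(D,w)$-computable, with a Newton polygon of $V\ge10^4$ vertices. Let $k,q\ge1$ be integers and suppose that
\[
d\ge q(D+2)+1\qquad\text{and}\qquad n\ge82\,k(w+q)\ln V .
\]
Then there is an $f$-network with $k$ inputs, depth $d$ and width $n$ whose output set contains a $\frac{\kappa\sqrt n}{10}$-packing of at least $V^{kq/4}$ points.
\end{theorem}

We first record what the classes $\cE(D,w)$ contain.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] Members of these classes are continuous. Composing with an affine map preserves the class. Composing two members adds their depths and takes the larger width. Running two members of equal depth in parallel adds their widths.
\item[(b)] The identity on $\R$ lies in $\cE(1,1)$. Every polynomial map of degree at most $r$ on $\R^2$, with any number of outputs, lies in $\cE(1,(r+1)^2)$.
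\item[(c)] The product map $\C^r\to\C$ lies in $\cE(2,(r+1)^4)$.
\item[(d)] If $f$ has an exponential tail and $U:\R^k\to\R^n$ lies in $\cE(d-1,n)$, then $f\circ U$ is a limit, uniformly on compact sets, of $f$-networks of depth $d$ and width $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Uniform convergence on compact sets preserves continuity and is preserved by composition of continuous maps. This gives (a). It also gives (d): replace each $e^x$ by $\alpha_jf(\beta_jx+\gamma_j)+\delta_j$, and absorb the four constants into the neighboring affine maps.

For (b), note that $(e^{hx}-1)/h\to x$ as $h\to0$. Substituting this for both variables of a polynomial of degree at most $r$ gives a linear combination of the functions $e^{h(ix+jy)}$ with $0\le i,j\le r$.

For (c), let $L(z)=\sum_{l=1}^r(-1)^{l-1}z^l/l$ and $E(z)=\sum_{l=0}^rz^l/l!$. As a polynomial in $\tau$, the expression $E(\sum_iL(\tau z_i))$ has degree at most $r^2$ and agrees with $\prod_i(1+\tau z_i)$ modulo $\tau^{r+1}$. Its coefficient of $\tau^r$ is therefore $z_1\cdots z_r$. By interpolation, there are real constants $\omega_\tau$ with
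\begin{equation}\label{eq:product}
z_1\cdots z_r=\sum_{\tau=0}^{r^2}\omega_\tau\,E\Big(\sum_{i=1}^rL(\tau z_i)\Big).
\end{equation}
By (b), a layer of width $r(r+1)^2$ gives all the values $L(\tau z_i)$. A second layer of width $(r^2+1)(r+1)^2$ applies $E$.
\end{proof}

The next lemma supplies the codewords. The integers $a_j$ may be arbitrarily large.

\begin{lemma}\label{lem:code}
Let $a_1,\dots,a_N$ be distinct integers, with $N\ge2$, and let $c_1,\dots,c_N\in\C\setminus\{0\}$. Put $M=\lceil81\ln N\rceil$. There are angles $\theta_i,\phi_i$, for $i\le M$, such that the numbers
\[
g_{ij}=\cos(\phi_i+a_j\theta_i+\arg c_j)
\]
are nonzero and have the following property. For all $j\ne j'$, there are at least $M/9$ indices $i$ for which one of $g_{ij},g_{ij'}$ is at least $\frac12$ and the other is at most $-\frac12$.
\end{lemma}
\begin{proof}
Draw the angles independently and uniformly modulo $2\pi$. Almost surely no $g_{ij}$ vanishes. The angle $\phi_i+a_j\theta_i$ is uniform and independent of $\theta_i$, and $(a_{j'}-a_j)\theta_i$ is uniform. So $g_{ij}$ and $g_{ij'}$ are cosines of independent uniform angles, and index $i$ works for the pair with probability $2/9$. By Hoeffding's inequality, the pair fails with probability at most $e^{-2M/81}\le N^{-2}$. There are fewer than $N^2/2$ pairs.
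\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
We build a block that reports which monomial of $F$ dominates, and then iterate it.

\paragraph{Step 1: Dominant monomials.}
Each vertex of the Newton polygon is the unique maximizer of an open set of linear functionals. So it uniquely maximizes $a\lambda+b$ or $a\lambda-b$ for some $\lambda$. For one choice of $\varsigma\in\{\pm1\}$, the convex function
\[
h(\lambda)=\max\{a\lambda+\varsigma b: X^aY^b\text{ occurs in }F\}
\]
therefore has $N$ linear pieces, with $V/2\le N\le V$. Let $\mu_1<\dots<\mu_{N-1}$ be its breakpoints. Put $P_j=(\mu_{j-1},\mu_j)$, where $\mu_0=-\infty$ and $\mu_N=\infty$. Throughout $P_j$, exactly one term $c_jX^{a_j}Y^{b_j}$ of $F$ attains the maximum, and $a_1<\dots<a_N$.

Take $M$ and the angles from Lemma \ref{lem:code}. With $\mathrm i$ the imaginary unit, define
\[
\Phi_i(\lambda)=\operatorname{Re}\big(e^{\mathrm i\phi_i}F(e^{\mathrm i\theta_i}e^{T\lambda},e^{\varsigma T})\big).
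\]
Each $\Phi_i$ lies in $\cE(D,w)$. Uniformly on compact subsets of $P_j$,
\begin{equation}\label{eq:limit}
e^{-Th(\lambda)}\Phi_i(\lambda)\to|c_j|\,g_{ij}\qquad\text{as }T\to\infty .
\end{equation}

\paragraph{Step 2: Reading a codeword.}
Define $\sigma_j\in\{0,1\}^M$ by setting $\sigma_j(i)=1$ when $g_{ij}>0$. Any two of these words differ in at least $M/9$ places. Choose $\eta>0$ with $4\eta$ smaller than every gap between breakpoints, and put
\[
I_j=[\mu_j+\eta,\mu_j+3\eta]\subset P_{j+1},\qquad Z=\bigcup_{j=1}^{N-1}\big(\{\mu_j-\eta\}\cup I_j\big).
\]
The set $Z$ is compact and avoids the breakpoints. By \eqref{eq:limit}, we can fix $T$ so that $\Phi_i$ is nonzero with the sign of $g_{ij}$ on $Z\cap P_j$, for all $i,j$.

By continuity of $f$, choose $\xi\in(0,\frac14]$ such that
\begin{equation}\label{eq:xi}
|f(u_0+(u_1-u_0)x)-f(u_e)|\le\kappa/100\qquad\text{whenever }e\in\{0,1\}\text{ and }|x-e|\le\xi .
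\end{equation}
Let $B_i=\exp(-\exp(-R\,\Phi_i))\in\cE(D+2,w)$ and $B=(B_1,\dots,B_M)$. Fix $R$ so large that $\lVert B(\lambda)-\sigma_j\rVert_\infty\le\xi$ for all $j$ and all $\lambda\in Z\cap P_j$.

\paragraph{Step 3: Iteration.}
By averaging, there is a coordinate $i^*$ for which the set $J=\{j<N:\sigma_j(i^*)\ne\sigma_{j+1}(i^*)\}$ has at least $(N-1)/9$ elements. Let $A$ be an affine map with $A([\frac14,\frac34])\supseteq Z$, and put
\[
\Psi(\lambda)=A\big(B_{i^*}(\lambda-2\eta)\big).
\]
Let $j\in J$. At the endpoints of $I_j$, the argument $\lambda-2\eta$ equals $\mu_j-\eta$ and $\mu_j+\eta$. So $B_{i^*}$ is at most $\frac14$ at one of them and at least $\frac34$ at the other. The intermediate value theorem gives $\Psi(I_j)\supseteq Z$. The shift by $2\eta$ places this sweep inside an interval on which the codeword stays fixed.

Taking preimages one at a time, we find for every $(j_1,\dots,j_q)\in J^q$ a point $\lambda$ whose iterates satisfy $\Psi^{l-1}(\lambda)\in I_{j_l}$ for all $l\le q$. At this point,
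\[
U(\lambda)=\big(B(\lambda),B(\Psi(\lambda)),\dots,B(\Psi^{q-1}(\lambda))\big)
\]
is entrywise within $\xi$ of $(\sigma_{j_1+1},\dots,\sigma_{j_q+1})$.

Each of the $q$ stages computes $(B,\Psi)$ in depth $D+2$ and width $(M+1)w$, and carries at most $qM$ earlier outputs forward. Run $k$ copies of $U$ on separate inputs, and pad with identity layers. Since $M+1\le82\ln V$, the result lies in $\cE(d-1,n)$. Put $\ell=kq$. Every word of $J^\ell$ is now realized by some input, as a string of $\ell M\le n$ approximate bits.

\paragraph{Step 4: The packing.}
Greedily choose words in $J^\ell$ that pairwise differ in at least $\ell/2$ places. Each choice excludes at most $2^\ell|J|^{\ell/2}$ words. Since $|J|/4\ge(V/2-1)/36\ge\sqrt V$, we obtain at least $(|J|/4)^{\ell/2}\ge V^{\ell/4}$ words. Their bit strings pairwise differ in at least $\ell M/18$ places.

Repeat each bit $\lfloor n/(\ell M)\rfloor\ge n/(2\ell M)$ times and pad with zeros to length $n$. The strings now differ in at least $n/36$ places. Apply $x\mapsto f(u_0+(u_1-u_0)x)$ to each coordinate. Exact bits would give pairwise distances in $[\kappa\sqrt n/6,\kappa\sqrt n]$.

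By \eqref{eq:xi}, using approximate bits moves each coordinate by at most $\kappa/100$. By Lemma \ref{lem:closure}(d), some $f$-network of depth $d$ and width $n$ moves each coordinate by at most another $\kappa/100$ at the finitely many chosen inputs. Distances change by at most $\kappa\sqrt n/25$ in total, so they remain in $[\kappa\sqrt n/10,2\kappa\sqrt n]$.
\end{proof}

\subsection{Example Nonlinearities}\label{sec:examples}
Each expression below tends to $e^x$ uniformly on compact sets as $j\to\infty$, as Definition \ref{def:tail} requires.

\begin{itemize}\itemsep0em
\item \textbf{Sigmoid}, $f(x)=\frac1{1+e^{-x}}$. Use $e^jf(x-j)=\frac{e^x}{1+e^{x-j}}$.
\item \textbf{Tanh}. Use $\frac{e^j}2\big(1+f(\frac{x-j}2)\big)$, which is the same function.
\item \textbf{SoftPlus}, $f(x)=\ln(1+e^x)$. Use $e^jf(x-j)$.
\item \textbf{Gaussian}, $f(x)=e^{-x^2}$. Use $e^{j^2}f(j-\frac x{2j})=e^{x-x^2/(4j^2)}$.
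\item \textbf{ELU}, with $f(x)=e^x-1$ for $x\le0$. Use $e^j(1+f(x-j))$, which equals $e^x$ for $x\le j$.
\item \textbf{SiLU}, $f(x)=\frac x{1+e^{-x}}$. Use $f(x-j)/f(-j)=(1-\frac xj)\,e^x\,\frac{1+e^{-j}}{1+e^{x-j}}$.
\item \textbf{GELU}, $f(x)=x\Pr[\mathcal N(0,1)\le x]$. Here $f(x)\sim-e^{-x^2/2}/\sqrt{2\pi}$ as $x\to-\infty$. Use $f(\frac xj-j)/f(-j)$.
\end{itemize}
The SoftSign and SQNL of \cite{gm} are piecewise rational, so Theorem \ref{thm:rational} covers them.

\section{Lower Bounds on the Embedding Dimension}
It remains to supply polynomials for Theorem \ref{thm:reduction}. Say that $F\in\C[X,Y]$ has \emph{size $s$} if
\[
F=\sum_{i=1}^s\prod_{j=1}^sF_{ij},\qquad\text{where each }F_{ij}\text{ has at most }s\text{ monomials}.
\]
Degrees are unrestricted. Shorter sums and products can be padded with zeros and ones.

\begin{lemma}\label{lem:size}
There is an absolute constant $s_0$ such that the following holds. Let $f$ have an exponential tail, and let $F$ have size $s\ge s_0$ and a Newton polygon of $V\ge10^4$ vertices. If $n\ge s^8$, $1\le k\le s$ and $6\le d\le s$, then the output set of some $f$-network with $k$ inputs, depth $d$ and width $n$ contains a $\frac{\kappa\sqrt n}{10}$-packing $\cP$ with $\ln|\cP|\ge\frac1{40}kd\ln V$.
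\end{lemma}
\begin{proof}
The values $F_{ij}(xe^{T\lambda},y)$ are linear combinations of at most $s^3$ functions $e^{aT\lambda}$, so one layer computes them. By Lemma \ref{lem:closure}(c), $F$ is $(3,(s+1)^5)$-computable. Take $q=\lfloor(d-1)/5\rfloor\ge d/10$. Counting monomials gives $V\le s^{s+1}$. The width required by Theorem \ref{thm:reduction} is thus $O(s^7\log s)$, which is at most $s^8$ for large $s$.
\end{proof}

The $\tau$-conjecture for Newton polygons \cite{kptt} asserted that the number of vertices is polynomially bounded in the size. We need only that it is false.

\begin{fact}[\cite{disproof}]\label{fact:tau}
For every $c>0$ there are $s\ge2$ and a bivariate polynomial of size $s$ whose Newton polygon has more than $s^c$ vertices.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Fact \ref{fact:tau} with a large $c\ge1920H$, and put $n=s^8$. Since $s^c<V\le s^{s+1}$, both $s$ and $V$ tend to infinity with $c$. So Lemma \ref{lem:size} applies, and we obtain infinitely many $n$. By Lemma \ref{lem:volume}, every $(\frac12,\frac{\kappa\sqrt n}{40})$-embedding of the output set has dimension at least
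\[
\frac{kd\ln V}{240}\ge\frac{c\,kd\ln n}{1920}\ge H\,kd\ln n.\qedhere
\]
\end{proof}

For Theorem \ref{thm:barrier} we use two depth reductions.

\begin{fact}\label{fact:depth}
Let $Q$ have $O(\nu)$ variables, degree $O(\nu)$ and an arithmetic circuit of size $\nu^{O(1)}$ over $\C$. Then:
\begin{enumerate}
\item[(a)] $Q$ is a sum of at most $s$ products of at most $s$ polynomials with at most $s$ monomials each, where $s=2^{O(\sqrt\nu\log\nu)}$ \cite{tavenas}.
\item[(b)] $Q$ has a circuit of fan-in two, size $\nu^{O(1)}$ and depth $O(\log^2\nu)$ \cite{vsbr}.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Following \cite{kptt}, consider
\[
F_\nu=\sum_{j=0}^{2^\nu-1}X^jY^{j^2},\qquad
Q_\nu=\sum_{j=0}^{2^\nu-1}\ \prod_{l=0}^{\nu-1}x_l^{[j]_l}\prod_{l=0}^{2\nu-1}y_l^{[j^2]_l},
\]
where $[j]_l$ is the $l$th binary digit of $j$. The exponents of $F_\nu$ lie on a parabola, so its Newton polygon has $2^\nu$ vertices. Substituting $x_l=X^{2^l}$ and $y_l=Y^{2^l}$ turns $Q_\nu$ into $F_\nu$.

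The polynomial $Q_\nu$ is multilinear, and its $0/1$ coefficients can be computed in polynomial time from the exponent vector. By Valiant's criterion \cite{valiant}, $(Q_\nu)\in\VNP$. If $\VP=\VNP$, Fact \ref{fact:depth} therefore applies to it.

\paragraph{Part 1.} Substituting monomials for variables does not increase the number of monomials. So $F_\nu$ has size $2^{O(\sqrt\nu\log\nu)}$. Take $\nu=\lfloor c'(\ln n/\ln\ln n)^2\rfloor$ for a small constant $c'>0$. Then $F_\nu$ has size $\lfloor n^{1/8}\rfloor$ for large $n$. Lemmas \ref{lem:size} and \ref{lem:volume} give $m_f(k,d,n)\ge kd\,\nu\ln2/240$.

\paragraph{Part 2.} One layer computes all the inputs $(xe^{T\lambda})^{2^l}$, and the inputs $y^{2^l}$ are constants. A complex multiplication consists of four real multiplications followed by a linear map. By Lemma \ref{lem:closure}(b), each level of the circuit in Fact \ref{fact:depth}(b) takes one layer of width $\nu^{O(1)}$, including the values carried forward. So $F_\nu$ is $(O(\log^2\nu),\nu^{O(1)})$-computable. Take $\nu=\lfloor n^{c'}\rfloor$ for a small constant $c'>0$. Theorem \ref{thm:reduction} applies with $k=q=1$ and $d=\lceil\ln^2n\rceil$, and Lemma \ref{lem:volume} gives $m_f(1,d,n)\ge\nu\ln2/24$.
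\end{proof}

\section{Application: Compressed Sensing from Generative Models}\label{sec:app}
Suppose that a signal $y\in S=G(\R^k)$ is to be estimated from a noisy copy of $Ay$, where $A$ has $m$ rows. The analyses in \cite{bora,gm} use the \emph{S-REC property}, which is the lower half of the embedding guarantee:
\begin{equation}\label{eq:srec}
\norm{A(y-y')}\ge(1-\epsilon_1)\norm{y-y'}-\epsilon_2\qquad\text{for all }y,y'\in S .
\end{equation}

\subsection{Our Results}
Our lower bound applies to this half alone, under the usual normalization of $A$.

\begin{corollary}
The networks in Theorem \ref{thm:main} can be chosen so that the following also holds. Let $A$ be any random $m\times n$ matrix with $\mathbb E\norm{Ax}^2\le\norm x^2$ for all $x$. If $A$ satisfies \eqref{eq:srec} for $\epsilon_1=\frac12$ and $\epsilon_2=\frac{\kappa\sqrt n}{40}$ with probability at least $\frac12$, then $m\ge Hkd\ln n$.
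\end{corollary}
\begin{proof}
Let $\cP$ be the $\Delta$-packing from the proof of Theorem \ref{thm:main}, with $\Delta=\kappa\sqrt n/10$, and fix $y_0\in\cP$. By Markov's inequality, the average of $\norm{A(y-y_0)}^2$ over $\cP$ is at most $(40\Delta)^2$ with probability at least $\frac34$. Fix an $A$ that satisfies both this bound and \eqref{eq:srec}. At least half of the points $Ay$ lie within $60\Delta$ of $Ay_0$, and they are at least $\Delta/4$ apart. Comparing volumes gives $|\cP|/2\le481^m$. Since $\ln|\cP|\ge c\,kd\ln n/320$, the claim follows by taking $c$ large.
\end{proof}

\subsection{Extension to small weights}
The additive error bounds of \cite{bora,gm} improve when the network has a small Lipschitz constant. We now show that small weights do not restore the ReLU bound for relative error. The extra hypothesis holds for every example in Section \ref{sec:examples}. Biases are unrestricted.

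\begin{theorem}[Small Weights]\label{thm:small}
Let $f$ have an exponential tail, and be real analytic and not a polynomial on some open interval. For every $H>0$ there are infinitely many $n$ such that the following holds for every $\rho>0$. There is an $f$-network with two inputs, depth four, width $n$ and $\norm{W_i}\le\rho$ for all $i$, such that every $(\frac12,0)$-embedding of its output set has dimension at least $H\ln n$.
\end{theorem}
\begin{proof}
Take $F$ from Fact \ref{fact:tau} with $c$ large, put $n=s^8$, and use the notation of Step 1 above. We normalize with a second input instead of taking signs. Let
\[
U(\lambda,z)=e^z\big(\Phi_1(\lambda),\dots,\Phi_M(\lambda)\big).
\]
Choose $\lambda_j\in P_j$ and $z_j=-Th(\lambda_j)-\ln|c_j|$. By \eqref{eq:limit}, $U(\lambda_j,z_j)\to(g_{ij})_{i\le M}$ as $T\to\infty$. By Lemma \ref{lem:code}, the limits have pairwise distances in $[\sqrt M/3,2\sqrt M]$. Fix $T$ so that the $N$ points $U(\lambda_j,z_j)$ have pairwise distances in the open interval $\mathcal I=(\sqrt M/4,3\sqrt M)$.

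Absorb $e^z$ into the first factor of each product in $F$. By \eqref{eq:product}, $U$ consists exactly of one exponential layer and two polynomial layers, with affine maps in between. Each polynomial layer applies maps of degree at most $s$ to pairs of coordinates. Append the identity as a fourth layer.

Each derivative of $f$ has countably many zeros on the given interval, so some point $b$ has $f^{(l)}(b)\ne0$ for all $l\ge1$. Uniformly on compact sets,
\begin{equation}\label{eq:diff}
\frac1{t^lf^{(l)}(b)}\sum_{i=0}^l(-1)^{l-i}\binom li f(b+itx)\to x^l\qquad\text{as }t\to0 .
\end{equation}
The powers $(x+jy)^l$ with $0\le j,l\le s$ span the bivariate polynomials of degree at most $s$. So each pair of coordinates needs at most $s(s+1)$ neurons, whose incoming weights are proportional to $t$. The total width is at most $M(s+1)^5\le n$.

Replace the layers by $f$-layers from first to last, using Definition \ref{def:tail} for the first and \eqref{eq:diff} for the others. By continuity, each replacement can keep all distances in $\mathcal I$. When layer $i\ge2$ is replaced, the affine map feeding it is already fixed, so a small enough $t$ also gives $\norm{W_i}\le\rho$. Rescaling the inputs gives $\norm{W_1}\le\rho$ without changing the output set.

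The last layer uses \eqref{eq:diff} with $l=1$. Dropping its outer affine map only translates and dilates the output. After padding with constant coordinates, the output set contains a $\Delta$-packing of $N\ge s^c/2$ points for some $\Delta>0$. Lemma \ref{lem:volume} finishes the proof.
\end{proof}

\subsection{Conclusions and Future Work}
Under worst-case weights, deep networks with the common smooth nonlinearities are harder to compress than ReLU networks. We have shown that the gap is unbounded, but we have not determined its size. Lemma \ref{lem:size} converts any explicit rate in Fact \ref{fact:tau} into a rate for the gap. A polylogarithmic upper bound may still be true, although by Theorem \ref{thm:barrier} proving it would separate $\VP$ from $\VNP$.

Two cases escape our arguments. One is networks of depth two or three. The other is the ArcTan, the only example in \cite{gm} that is neither piecewise rational nor treated in Section \ref{sec:examples}.

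\end{document}
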